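# Fixed Resource Shares in Cooperative Conic Games: A Sharp $m^{3/4}$ Bound on the Loss of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core allocations that Martínez-Antón and Puerto compute by conic duality all follow one rule. The resources of the grand coalition are divided into shares that do not depend on the technology, and the shares are valued at optimal dual prices. We determine how far this rule extends in profit games whose resources are nonadditive and ordered by a proper cone of dimension $m$. We assume that the grand coalition holds an interior point of the cone and that the core is nonempty for every technology. The best fixed shares may then pay a coalition only a fraction of its worth. We express the worst loss factor, over all finite sets of players, exactly through a pair of dual conic programs. It equals $1$ precisely for simplicial cones, $2d/(d+1)$ for the second-order cone in $\mathbb R^{d+1}$, and $(d+2)/3$ for real $d\times d$ semidefinite matrices. Our main result is that the factor never exceeds $m^{3/4}$, and that polyhedral cones attain this bound up to an absolute constant. The lower bounds persist when every induced game is totally balanced.

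## 1. Introduction

Owen (1975) showed that a linear production game is stabilized by paying each player the dual value of its resources. Granot (1986) allowed the resources of a coalition to differ from the sum of those of its members. If each resource, viewed as a game, has a nonempty core, one divides the resources according to these cores and then applies Owen's rule. The division is made once and serves every technology and every vector of market prices.

Martínez-Antón and Puerto (2026) carry dual pricing over to conic programming, and their allocations have the same form. In production games the share of player $i$ is its endowment $b(i)$. In portfolio games it is its capital together with a part of the risk threshold. In mixed-binary quadratic games it is $(1/|N|,\,b(i),\,b(i)\circ b(N))$. In each case the nonadditive coordinates are compared one at a time.

In a conic program, however, resources are naturally compared in the order of a cone. This happens for matrix-valued resources, and for resources that can be converted into one another at a loss. We ask whether the rule still works under the weakest possible stability hypothesis, namely that the core is nonempty for every technology. It does not, and we measure the failure. The *sharing gap* $\alpha(\mathcal K)$ of a cone $\mathcal K$ is the least $\alpha$ such that suitable fixed shares always pay every coalition at least $1/\alpha$ of its worth.

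Cores of games with values in ordered spaces were studied by Fernández et al. (2002) and Puerto et al. (2008). The sharing gap is a cone-valued counterpart of the cost of stability of Bachrach et al. (2009). Du et al. (2026) characterize the cores of scalar nonlinear optimization games. To our knowledge, the worst-case loss caused by fixing shares in a general cone has not been determined before.

The closest mathematics concerns incompatible measurements in general probabilistic theories. There, simplicial cones are the only ones without incompatibility or entanglement (Plávala, 2016; Aubrun et al., 2021), and compatibility is described by entanglement-breaking maps (Jenčová, 2018). We use the same class of maps. Bluhm et al. (2022) bound a related quantity, the white-noise robustness of two-outcome measurements, linearly in the dimension. The sharing gap turns out to have a different growth rate.

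### Contributions and Organization

The paper makes two main contributions:

1. an **exact formula** for the sharing gap of every proper cone, whose lower bound comes from totally balanced games (Theorem 3); and
2. a **sharp worst-case bound**: the largest sharing gap in dimension $m$ is $\Theta(m^{3/4})$ (Theorem 7).

Table 1 collects the resulting values. The semidefinite and power cones have gaps of order $\sqrt m$, so neither is extremal.

**Table 1.** Sharing gaps.

| Cone | Dimension | $\alpha(\mathcal K)$ |
|---|---|---|
| Nonnegative orthant | $d$ | $1$ (Granot's argument) |
| Second-order cone | $d+1$ | $2d/(d+1)$ |
| Semidefinite cone | $d(d+1)/2$ | $(d+2)/3$ |
| Power cone, equal exponents | $d+1$ | $\Theta(\sqrt d)$ |
| Exponential cone | $3$ | in $(1,\,3^{3/4}]$ |
| Worst proper cone | $m$ | $\Theta(m^{3/4})$ |

These bounds concern shares chosen before the technology is known. For each single technology, an exact core allocation exists by hypothesis.

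Section 2 sets up the model. Section 3 proves the formula, and Section 4 evaluates it on standard cones. Section 5 proves the worst-case bound, and Section 6 concludes.

## 2. Conic Resource Games

**Core and balancedness.** A transferable utility game on a finite set $N$ is a function $\nu:2^N\to\mathbb R$ with $\nu(\emptyset)=0$. For any family $(z_i)_{i\in N}$ we write $z(S)=\sum_{i\in S}z_i$. The *core* consists of the $z\in\mathbb R^N$ with $z(N)=\nu(N)$ and $z(S)\ge\nu(S)$ for all $S$. A game is *balanced* if its core is nonempty, and *totally balanced* if all its subgames are balanced. By the theorem of Bondareva (1963) and Shapley (1967), $\nu$ is balanced if and only if $\sum_S\lambda_S\nu(S)\le\nu(N)$ for all *balanced weights*, that is, all $\lambda\ge0$ with $\sum_{S\ni i}\lambda_S=1$ for every $i$.

**Conic programming.** All spaces are real and finite-dimensional. Let $\mathcal K\subset U$ be a *proper* cone: closed, convex, pointed, and with nonempty interior $\mathcal K^\circ$. Its dual cone is $\mathcal K^*$, and $x\preceq x'$ means $x'-x\in\mathcal K$. Between vectors or matrices, $\le$ is entrywise. The all-ones vector and matrix are $e$ and $J$. We use strong duality in the following form: if a conic program is strictly feasible and has finite value, its dual attains the same value (Ben-Tal and Nemirovski, 2001).

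**Definition 1 (Conic resource game).** A *resource map* is a function $b:2^N\to\mathcal K$ with $b(\emptyset)=0$ and $b(N)\in\mathcal K^\circ$. A *technology* consists of a proper cone $\mathcal C\subset V$, a linear map $\mathcal A:V\to U$, and market prices $p\in V^*$. It induces the game
$$\nu(S)=\sup\{\langle p,x\rangle:\ \mathcal Ax\preceq b(S),\ x\in\mathcal C\}.$$
We only consider technologies with $\nu(N)<\infty$.

The dual program is
$$\inf\{\langle y,b(S)\rangle:\ \mathcal A^*y-p\in\mathcal C^*,\ y\in\mathcal K^*\}.$$
The primal program of $N$ is strictly feasible, so it has an optimal dual price vector $y^\star$, and
$$\nu(N)=\langle y^\star,b(N)\rangle,\qquad 0\le\nu(S)\le\langle y^\star,b(S)\rangle\quad\text{for all }S. \tag{1}$$

The simplest technology is *resale*: $\mathcal C=\mathcal K$, $\mathcal A=I$ and $p\in\mathcal K^*$. It gives $\nu(S)=\langle p,b(S)\rangle$. Since $b(N)$ is interior, its only optimal dual price vector is $y^\star=p$.

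We call $b$ *(totally) balanced* if the scalar game $\langle y,b(\cdot)\rangle$ is (totally) balanced for every $y\in\mathcal K^*$.

**Lemma 1.** *A resource map is (totally) balanced if and only if every technology induces a (totally) balanced game.*

*Proof.* Resale gives the "if" part. Conversely, let $b$ be balanced and let $\lambda$ be balanced weights. Testing against all $y\in\mathcal K^*$ gives $\sum_S\lambda_Sb(S)\preceq b(N)$. If $x_S$ is feasible for each $S$, then $\sum_S\lambda_Sx_S$ is therefore feasible for $N$. Hence $\sum_S\lambda_S\nu(S)\le\nu(N)$. The same argument applies to each subgame. ∎

**Definition 2 (Sharing gap).** *Shares* for $b$ are vectors $\beta_i\in U$, $i\in N$, with $\beta(N)=b(N)$. For $\alpha\ge1$, they are *$\alpha$-stable* if, for every technology and every optimal $y^\star$, the efficient allocation $z_i=\langle y^\star,\beta_i\rangle$ satisfies $\alpha z(S)\ge\nu(S)$ for all $S$. Let $\alpha(b)$ be the infimum of the $\alpha$ for which such shares exist. The *sharing gap* $\alpha(\mathcal K)$ is the supremum of $\alpha(b)$ over all finite $N$ and all balanced $b$.

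**Lemma 2.** *Shares $\beta$ are $\alpha$-stable if and only if $b(S)\preceq\alpha\beta(S)$ for all $S$. In particular, $\alpha$-stable shares lie in $\mathcal K$.*

*Proof.* Sufficiency follows from (1). For necessity, resale gives $\langle p,\alpha\beta(S)-b(S)\rangle\ge0$ for every $p\in\mathcal K^*$. ∎

Thus our lower bounds apply even when only the resale prices are unknown. The following example recasts two incompatible quantum measurements as a game.

**Example 1.** Let $\mathcal K$ be the cone of $2\times2$ positive semidefinite matrices, and let $P,Q$ be noncommuting orthogonal projections of rank one. On $N=\{1,2,3,4\}$ put
$$b(\{1,3\})=P,\quad b(\{2,4\})=I-P,\quad b(\{1,4\})=Q,\quad b(\{2,3\})=I-Q,$$
with $b(N)=I$ and $b(S)=0$ otherwise. For a price matrix $y$ of trace one, let $s=\langle y,P\rangle$ and $t=\langle y,Q\rangle$. Then $(\min(s,t),\,1-\max(s,t),\,(s-t)_+,\,(t-s)_+)$ is a core allocation, so $b$ is balanced.

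With $1$-stable shares, each of the four pairs would receive exactly its resources. Each $\beta_i\succeq0$ would then lie below two rank-one projections with different ranges, and so would vanish. This contradicts $\beta(N)=I$.

## 3. Cooperation with Fixed Shares

This section eliminates the players from the definition of the sharing gap. For $x\in U$ and $y\in U^*$, let $x\otimes y$ be the map $w\mapsto\langle y,w\rangle x$. Define two cones of linear maps on $U$:
$$\mathrm{Pos}=\{T:\ T\mathcal K\subseteq\mathcal K\},\qquad \mathrm{Sep}=\Big\{\sum_{k=1}^r x_k\otimes y_k:\ r\ge1,\ x_k\in\mathcal K,\ y_k\in\mathcal K^*\Big\}.$$
The elements of $\mathrm{Sep}\subseteq\mathrm{Pos}$ are the entanglement-breaking maps. Both cones are proper, and they are dual to each other under the pairing $\operatorname{tr}(RT)$ (Aubrun and Müller-Hermes, 2021, Section 2).

For $u\in\mathcal K^\circ$, consider the programs
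$$\min\{\tau:\ T\in\mathrm{Sep},\ \ T-I\in\mathrm{Pos},\ \ Tu\preceq\tau u\}, \tag{P}$$
$$\max\{\operatorname{tr}R:\ R\in\mathrm{Sep},\ \ \rho\in\mathcal K^*,\ \ \langle\rho,u\rangle=1,\ \ u\otimes\rho-R\in\mathrm{Pos}\}. \tag{D}$$
They are dual to each other, because the Lagrangian of (P) is
$$\tau-\operatorname{tr}\big(R(T-I)\big)-\langle\rho,\tau u-Tu\rangle=\operatorname{tr}R+\tau(1-\langle\rho,u\rangle)+\operatorname{tr}\big((u\otimes\rho-R)T\big).$$
Both are strictly feasible. For (P), take a large multiple of an interior point of $\mathrm{Sep}$ and a large $\tau$. For (D), take an interior $\rho$ and a small multiple of that point. Hence both attain a common value $\tau(u)$, and $\tau(u)\ge1$ because $u\preceq Tu$.

**Theorem 3.** *For every proper cone,*
$$\alpha(\mathcal K)=\sup_{u\in\mathcal K^\circ}\tau(u).$$
*The supremum defining $\alpha(\mathcal K)$ is unchanged if it is restricted to totally balanced resource maps.*

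*Proof.* **Step 1: the upper bound.** Let $b$ be balanced, let $u=b(N)$, and let $T=\sum_kx_k\otimes y_k$ be optimal in (P). Choose $z^k$ in the core of $\langle y_k,b(\cdot)\rangle$ and put $\tilde\beta_i=\sum_kz^k_ix_k$. Then
$$\tilde\beta(S)\succeq Tb(S)\succeq b(S),\qquad \tilde\beta(N)=Tu\preceq\tau(u)u.$$
Give the remainder $\tau(u)u-Tu$ to any player and divide all vectors by $\tau(u)$. By Lemma 2, the resulting shares are $\tau(u)$-stable.

**Step 2: a game built from a solution of (D).** Let $(R,\rho)$ be feasible in (D) for some $u$, and fix $\varepsilon\in(0,1)$. Write $R=\sum_{k=1}^rx_k\otimes y_k$. By scaling the $x_k$ down and the $y_k$ up, we may assume $\sum_kx_k\preceq\varepsilon u$. Choose $\delta>0$, and then an integer $F\ge1/\delta$, such that
$$\varepsilon+\delta\le1,\qquad 2\delta\sum_k\langle y_k,u\rangle\le\varepsilon,\qquad 4(1-\delta)^{\delta F}\le\frac{\varepsilon}{rF}. \tag{2}$$

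Let $\Gamma$ be a disjoint union of blocks $\Gamma_1,\dots,\Gamma_r$ of size $F$. For each $\eta$ in $Y=\{\eta\in\mathcal K^*:\langle\eta,u\rangle=1\}$, define the nonempty family
$$N_\eta=\big\{Z\subseteq\Gamma:\ |Z\cap\Gamma_k|=\lceil(\langle\eta,x_k\rangle+\delta)F\rceil\ \text{ for all }k\big\}.$$
The players are the elements of the finite set $N=\bigcup_{\eta\in Y}N_\eta$. For $\gamma\in\Gamma$, let $S_\gamma=\{Z\in N:\gamma\in Z\}$, which is nonempty. For a coalition $S$, put
$$\Gamma(S)=\{\gamma:S_\gamma\subseteq S\},\qquad f(S)=|\Gamma(S)|.$$
Define
$$b(S)=\sum_{k:\ \Gamma(S)\cap\Gamma_k\ne\emptyset}x_k+\psi(f(S))\,u,\qquad 
\psi(f)=\begin{cases}0,&f\le\delta F,\\ 1+\varepsilon+\dfrac{\varepsilon f}{rF},&f>\delta F.\end{cases}$$
This is a resource map, and $u\preceq b(N)\preceq(1+3\varepsilon)u$.

**Step 3: $b$ is totally balanced.** Fix $\eta\in Y$ and a coalition $S$. The game $v=\langle\eta,b(\cdot)\rangle$ is monotonic and takes values in $[0,4]$. We construct a core allocation of its subgame on $S$.

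If $f(S)=0$, the subgame is zero. If $0<f(S)\le\delta F$, some $Z\in N_\eta$ contains $\Gamma(S)$. This player belongs to $S$ and to every subcoalition of positive worth, so giving it $v(S)$ is a core allocation.

Now let $f(S)>\delta F$. Draw $Z$ uniformly from $N_\eta$; its intersections with the blocks are independent. Distribute $v(S)$ according to the law of $Z$ conditioned on $Z\cap\Gamma(S)\ne\emptyset$. This law is supported on $S$.

A subcoalition $S'$ with $\Gamma(S')=\Gamma(S)$ receives $v(S)=v(S')$. Any other subcoalition $S'$ has $f(S')<f(S)$ and receives at least $h\,v(S)$, where $h=\Pr[Z\cap\Gamma(S')\ne\emptyset]$. There are two cases.

- Suppose $f(S')\le\delta F$. Then $v(S')\le\varepsilon$ is the sum of $\langle\eta,x_k\rangle$ over the blocks that meet $\Gamma(S')$. Independence gives $1-h\le\exp(-v(S'))\le1/(1+v(S'))$. Hence $h\ge v(S')/(1+\varepsilon)$. Since $v(S)\ge1+\varepsilon$, we get $h\,v(S)\ge v(S')$.
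- Suppose $f(S')>\delta F$. The set $Z$ is a uniform sample of at least a $\delta$ fraction of each block, so $1-h\le(1-\delta)^{f(S')}$. By (2), $h\,v(S)\ge v(S)-\varepsilon/(rF)\ge v(S')$.

**Step 4: the lower bound.** Let $\beta$ be $\alpha$-stable shares for $b$. For each player $Z$, choose $\eta_Z\in Y$ with $Z\in N_{\eta_Z}$. For $\gamma\in\Gamma_k$ we have $x_k\preceq b(S_\gamma)\preceq\alpha\beta(S_\gamma)$. Averaging over $\gamma\in\Gamma_k$ and using $\beta_Z\in\mathcal K$ gives
$$x_k\preceq\alpha\sum_{Z}\frac{|Z\cap\Gamma_k|}{F}\,\beta_Z\preceq\alpha\sum_Z\big(\langle\eta_Z,x_k\rangle+2\delta\big)\beta_Z.$$
Apply $y_k$ and sum over $k$. Since $R\beta_Z\preceq\langle\rho,\beta_Z\rangle u$, we obtain
$$\begin{aligned}\operatorname{tr}R&\le\alpha\Big(\sum_Z\langle\eta_Z,R\beta_Z\rangle+2\delta\sum_k\langle y_k,b(N)\rangle\Big)\\&\le\alpha\big(\langle\rho,b(N)\rangle+\varepsilon(1+3\varepsilon)\big)\le\alpha(1+\varepsilon)(1+3\varepsilon).\end{aligned}$$
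Letting $\varepsilon\to0$ proves both claims. ∎

Recall that a cone is *simplicial* if it is generated by a basis of $U$.

**Corollary 4.** *A proper cone has sharing gap $1$ if and only if it is simplicial. Moreover, $\alpha(\mathcal K_1\times\mathcal K_2)=\max\{\alpha(\mathcal K_1),\alpha(\mathcal K_2)\}$.*

*Proof.* For a simplicial cone, $T=I$ is feasible in (P). Conversely, suppose $\tau(u)=1$ and let $T$ be optimal. The positive map $T-I$ vanishes at $u$, hence on $\{x:0\preceq x\preceq u\}$, hence everywhere. Thus $I=\sum_kx_k\otimes y_k$. By splitting and merging terms, we may assume that the $x_k$ span distinct extreme rays. They generate $\mathcal K$. The identity $x_l=\sum_k\langle y_k,x_l\rangle x_k$ and extremality force $\langle y_k,x_l\rangle$ to be $1$ for $k=l$ and $0$ otherwise. So the $x_k$ are linearly independent.

For products, the upper bound follows by choosing shares in each factor. For the lower bound, extend a resource map in one factor by an additive one in the other. ∎

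**Remark 1.** The restriction to profit games matters: for matrix-valued costs, no finite factor need exist. Let $N=\{1,2,3\}$, $a_{\{1\}}=(4,0)$, $a_{\{2\}}=(5,3)$ and $a_{\{3\}}=(5,-3)$. Obtain $a_{N\setminus\{i\}}$ by swapping the coordinates of $a_{\{i\}}$. Put $c(N)=I$ and $c(S)=L(\|a_S\|^2I-a_Sa_S^\top)$ for the six other nonempty coalitions.

No two $a_S$ are parallel, and there are finitely many minimal balanced collections. So for large $L$ the cost game $\langle y,c(\cdot)\rangle$ has a nonempty core for every positive semidefinite $y$. However, $\sum_{S\ni i,\,S\ne N}a_Sa_S^\top=\operatorname{diag}(34,50)$ for each $i$. Matrices with $\beta(N)=I$ and $\beta(S)\preceq\alpha c(S)$ would therefore give $84=\sum_{S\ne N}a_S^\top\beta(S)a_S\le0$.

## 4. Cooperation over the Standard Cones

We now apply Theorem 3 by exhibiting feasible solutions of (P) and (D). The value $\tau(u)$ is invariant under linear automorphisms of $\mathcal K$.

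### 4.1. Second-Order and Semidefinite Resources

Let $\mathcal L^d=\{(x,t)\in\mathbb R^d\times\mathbb R:\|x\|_2\le t\}$, and let $\mathcal S^d_+$ be the cone of real positive semidefinite $d\times d$ matrices. The averaged maps $\Phi$ below are the standard measure-and-prepare maps of quantum information. For related robustness computations, see Designolle et al. (2019).

**Proposition 5.** *For all $d\ge1$, $\alpha(\mathcal L^d)=\dfrac{2d}{d+1}$ and $\alpha(\mathcal S^d_+)=\dfrac{d+2}{3}$.*

*Proof.* Automorphisms act transitively on the interior of each cone, so one choice of $u$ suffices. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$.

For $\mathcal L^d$, take $u=(0,1)$. The map
$$\Phi(x,t)=\mathbb E\big[(t+\langle\theta,x\rangle)(\theta,1)\big]=(x/d,\,t)$$
belongs to $\mathrm{Sep}$. Put $T=\frac{2d}{d+1}\Phi$, $R=\frac d{d+1}\Phi$ and $\rho(x,t)=t$. Then
$$(T-I)(x,t)=\tfrac{d-1}{d+1}(-x,t),\qquad (u\otimes\rho-R)(x,t)=\tfrac1{d+1}(-x,t).$$
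Both solutions are feasible, and both have value $2d/(d+1)$.

For $\mathcal S^d_+$, take $u=I$. The map
$$\Phi(X)=d(d+2)\,\mathbb E\big[(\theta^\top X\theta)\,\theta\theta^\top\big]=2X+(\operatorname{tr}X)I$$
belongs to $\mathrm{Sep}$ and has trace $d(d+2)$ as an operator on symmetric matrices. Put $T=\Phi/3$, $R=\Phi/(3d)$ and $\rho(X)=\operatorname{tr}X/d$. Both $T-I$ and $u\otimes\rho-R$ are positive multiples of the positive map $X\mapsto(\operatorname{tr}X)I-X$. Both solutions have value $(d+2)/3$. ∎

### 4.2. Cobb–Douglas Resources

Let $\operatorname{GM}$ denote the geometric mean. The power cone $\mathcal P^d=\{(x,t)\in\mathbb R^d_+\times\mathbb R:|t|\le\operatorname{GM}(x)\}$ corresponds to the Cobb–Douglas model with equal elasticities. Here the choice of $u$ matters.

**Proposition 6.** *For all $d\ge1$, $\sqrt d/8\le\alpha(\mathcal P^d)\le2\sqrt d+6$.*

*Proof.* Up to an automorphism, $u=(e,1-\delta)$ with $0<\delta\le1$. The linear forms $a=\frac1d\sum_ix_i$ and $g=a-t$ are nonnegative on $\mathcal P^d$, and take the values $1$ and $\delta$ at $u$.

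For a positive vector $v$ with mean $\bar v$, the inequality of Cartwright and Field (1978) states that
$$\frac{\operatorname{Var}v}{2\max_i v_i}\le\bar v-\operatorname{GM}(v)\le\frac{\operatorname{Var}v}{2\min_i v_i},\qquad \operatorname{Var}v=\frac1d\sum_i(v_i-\bar v)^2.$$
Let $(x,t)\in\mathcal P^d$ be nonzero and let $X=\max_ix_i$. The left inequality, extended by continuity, gives $(X-a)^2/d\le\operatorname{Var}x\le2Xg$. Hence $X\le2a+2dg$. If $s\ge4a+4dg$, then $X\le s/2$ and $\operatorname{Var}x\le sg$, so the right inequality gives
$$\operatorname{GM}(se-x)\ge s-a-g. \tag{3}$$

For the lower bound, take $\delta=d^{-1/2}$ and the linear form $s=4\sqrt d\,a+4dg$. Since $\delta s\ge a+g$, inequality (3) gives $(x,0)\preceq su$. Therefore $R(x,t)=(x,0)/(8\sqrt d)$ and $\rho=s/(8\sqrt d)$ are feasible in (D), with value $\sqrt d/8$.

For the upper bound, let $\delta$ be arbitrary and take $s=4a+(4d+2/\delta)g$. Since $\delta s\ge2g$ and $s\ge2a$, we have $|s(1-\delta)-t|\le s-a-g$. By (3), $T=u\otimes s$ is feasible in (P), with value $6+4d\delta$. A second feasible map is
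$$T'(x,t)=(x,0)+\tfrac{a+t}2(e,1)+\tfrac{a-t}2(e,-1)=(x+ae,\,t),$$
with value $1+1/\delta$. The smaller of the two values is at most $2\sqrt d+6$. ∎

## 5. Cooperation over Arbitrary Cones

The examples above suggest a worst case of order $\sqrt m$. The true exponent is larger.

**Theorem 7.** *Every proper cone of dimension $m$ satisfies $\alpha(\mathcal K)\le m^{3/4}$. For every $m\ge1$, some polyhedral proper cone of dimension $m$ satisfies $\alpha(\mathcal K)\ge2^{-22}m^{3/4}$.*

Both halves reduce to one question: how large can the trace of a nonnegative matrix of rank $m$ be, if the entries of its square are small?

### 5.1. The Upper Bound

*Proof of the upper bound in Theorem 7.* Let $R=\sum_kx_k\otimes y_k$ and $\rho$ be feasible in (D). The matrix $G_{kl}=\langle y_k,x_l\rangle$ has rank at most $m$ and trace $\operatorname{tr}R$. With $a_k=\langle y_k,u\rangle$ and $c_l=\langle\rho,x_l\rangle$, feasibility gives
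$$0\le(G^2)_{kl}=\langle y_k,Rx_l\rangle\le a_kc_l,\qquad\sum_ka_kc_k=\langle\rho,Ru\rangle\le1.$$
Increase the $a_k$ and $c_k$ slightly, so that they are positive and $\sum_ka_kc_k\le1+\varepsilon$. Let $D=\operatorname{diag}(\sqrt{c_k/a_k})$. The $(k,l)$ entry of $DG^2D^{-1}$ lies between $0$ and $\sqrt{a_kc_ka_lc_l}$, so this matrix has Frobenius norm at most $1+\varepsilon$.

By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Letting $\varepsilon\to0$, the eigenvalues of $G$ therefore satisfy $\sum_j|\lambda_j|^4\le1$. At most $m$ of them are nonzero, so Hölder's inequality gives $\operatorname{tr}R\le\sum_j|\lambda_j|\le m^{3/4}$. Now apply Theorem 3. ∎

### 5.2. A Matrix of Large Trace

Let $G\ge0$ be an $M\times M$ matrix of rank $m$ with $G^2\le J/M$. Then $\operatorname{tr}G^2\le1$, so a real spectrum would force $\operatorname{tr}G\le\sqrt m$. An extremal matrix must therefore be nonsymmetric.

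We start from a block diagonal matrix of low rank and cancel its off-diagonal entries one scale at a time. Each cancellation has low rank and leaves a small nonnegative error. The errors are placed so that their products are evenly spread.

Telescoping across scales with transversal partitions is an idea from the counterexamples to the approximation property (Enflo, 1973; Davie, 1973; Szankowski, 1978). We also use the standard nearly orthogonal vectors given by graphs of polynomials (see DeVore, 2007). Related low-rank matrices with forbidden short cycles appear in Codenotti et al. (2000).

**Lemma 8.** *Let $\ell\ge1$ be an integer and let $M=2^{3\ell+4}$. There is a nonnegative $M\times M$ matrix $G$, with all row and column sums at most $1$, such that*
$$G^2\le J/M,\qquad\operatorname{rank}G<2^{18}4^\ell,\qquad\operatorname{tr}G\ge2^{3\ell/2}/13.$$

*Proof.* We index rows and columns by $\Omega=\mathbb F_2^{3\ell+4}$ and write $[\,\cdot\,]$ for an indicator. All matrices are real.

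**Step 1: scales.** For $0\le j\le\ell$, let $\omega^{(j)}$ be the string of the first $2\ell+4+j$ bits of $\omega$. For $j\ge1$, let $\omega_{[j]}$ be the last bit of this string, and let $\sigma_j:\Omega\to\Omega$ flip that bit. Define
$$P(\xi,\omega)=[\xi^{(0)}=\omega^{(0)}],\qquad E_j(\xi,\omega)=[(\sigma_j\xi)^{(j)}=\omega^{(j)}].$$
Classifying pairs by the first bit in which they differ gives
$$P=I+\sum_{j=1}^\ell E_j,\qquad\operatorname{rank}P=2^{2\ell+4}. \tag{4}$$

**Step 2: transversal labels.** Let $d_j=\ell+\lfloor j/2\rfloor$. For $1\le j\le\ell$ and $a\in\mathbb F_2$, we choose a $d_j$-dimensional space $\Lambda_{j,a}$ of linear forms in $\omega^{(j-1)}$, so that any two of these $2\ell$ spaces intersect trivially.

To do so, proceed in order of increasing $j$ and add one basis vector at a time. The new vector must avoid the current span, and its sum with each earlier space. This excludes at most
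$$2^{d_j-1}\cdot2\sum_{i\le j}2^{d_i}<2^{2d_j+2}\le2^{2\ell+j+2}$$
of the $2^{2\ell+j+3}$ available forms, so a choice exists.

Let $\Lambda_{j,a}(\omega)\in\mathbb F_2^{d_j}$ list the values of the chosen basis. For $(i,a)\ne(j,a')$, the pair $(\Lambda_{i,a}(\omega),\Lambda_{j,a'}(\omega))$ takes each value at exactly $M2^{-d_i-d_j}$ points. Put
$$c_j(\omega)=\Lambda_{j,\omega_{[j]}}(\omega),\qquad B_j(\xi,\omega)=[c_j(\sigma_j\xi)=c_j(\omega)].$$
The matrix $B_j$ has rank at most $2^{d_j}$, and its row and column sums are at most $2M2^{-d_j}$. Also $E_j\le B_j$, because $c_j(\omega)$ depends only on $\omega^{(j)}$.

An entry of $B_iB_j$ counts the points $\omega$ with prescribed values of
$$c_i(\omega)=\Lambda_{i,\omega_{[i]}}(\omega)\qquad\text{and}\qquad c_j(\sigma_j\omega)=\Lambda_{j,1+\omega_{[j]}}(\omega).$$
The two index pairs are distinct, even when $i=j$. Summing over the at most four values of $(\omega_{[i]},\omega_{[j]})$ gives
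$$B_iB_j\le4M2^{-d_i-d_j}J\qquad\text{for all }i,j. \tag{5}$$

**Step 3: cancellation at low rank.** Let $q_j$ be the power of two with
$$2^{6+\ell/2-j/3}\le q_j<2^{7+\ell/2-j/3}.$$
Then $q_j\ge64$ and $q_j^{18}\ge M$. We can therefore assign distinct polynomials of degree at most $17$ over $\mathbb F_{q_j}$ to the distinct strings $\omega^{(j)}$. Let $Q_j(\xi,\omega)$ count the points of $\mathbb F_{q_j}$ at which the polynomials of $(\sigma_j\xi)^{(j)}$ and $\omega^{(j)}$ agree. It equals $q_j$ where $E_j=1$, and is at most $17$ elsewhere. Using the entrywise product $\circ$, define
$$W_j=\frac{Q_j-17J}{q_j-17},\qquad A_j=E_j-B_j\circ W_j.$$

Consider the $q_j^2$ functions of $\omega$ that indicate a given value of its polynomial at a given point. Their span contains the rows of $Q_j$ and the constants. Hence $\operatorname{rank}W_j\le q_j^2$, and
$$\operatorname{rank}(B_j\circ W_j)\le2^{d_j}q_j^2\le2^{14}\,4^\ell\,2^{-j/6}. \tag{6}$$

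Where $E_j=1$ we have $B_j=W_j=1$, so $A_j=0$. Elsewhere $0\le-W_j\le17/(q_j-17)\le32/q_j$. Thus
$$0\le A_j\le\varepsilon_jB_j,\qquad\varepsilon_j:=2^{-1-\ell/2+j/3}. \tag{7}$$

**Step 4: summation over scales.** Let $A=\sum_{j=1}^\ell A_j$. By (4), $I+A=P-\sum_jB_j\circ W_j$. Since $\sum_{j\ge1}2^{-j/6}<8.2$, inequality (6) gives $\operatorname{rank}(I+A)<2^{18}4^\ell$. Moreover, $\sum_j\varepsilon_j<3$ and
$$\mu:=2\sum_{j=1}^\ell\varepsilon_j2^{-d_j}\le\sqrt2\cdot2^{-3\ell/2}\sum_{j\ge1}2^{-j/6}\le12\cdot2^{-3\ell/2}=\frac{48}{\sqrt M}.$$
By (5) and (7), we have $A\le3J$ and $A^2\le M\mu^2J\le48^2J$. The row and column sums of $A$ are at most $M\mu\le48\sqrt M$.

Consequently $(I+A)^2\le(1+6+48^2)J\le49^2J$, and the row and column sums of $I+A$ are at most $49\sqrt M$. The matrix $G=(I+A)/(49\sqrt M)$ has trace at least $\sqrt M/49\ge2^{3\ell/2}/13$ and satisfies all the other claims. ∎

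### 5.3. The Extremal Cone

*Proof of the lower bound in Theorem 7.* Take $G$ from Lemma 8 and let $H=G+J/M$. Then $H^2\le4J/M$, $He\le2e$, and every column sum of $H$ is at least $1$. Let $U\subseteq\mathbb R^M$ be spanned by $e$ and the columns of $G$, so that $\dim U\le2^{18}4^\ell$. Writing $\bar x$ for the mean of the coordinates of $x$, define
$$\mathcal K=\{x\in U:\ x\ge0,\ \ Hx\le4\bar x\,e\}.$$
This polyhedral cone is pointed, and $u=e$ satisfies all its inequalities strictly. Hence it is proper.

We claim that $R=\frac18H|_U$ and $\rho(x)=\bar x$ are feasible in (D). Each column $h_k$ of $H$ lies in $\mathcal K$, because $Hh_k\le4e/M\le4\bar h_k\,e$. The coordinate functionals lie in $\mathcal K^*$. Thus $R\in\mathrm{Sep}$ and $\operatorname{tr}R=\frac18\operatorname{tr}H$.

Next, let $x\in\mathcal K$ and $w=8\bar x\,e-Hx$. Then $4\bar x\,e\le w\le8\bar x\,e$, and so
$$Hw\le16\bar x\,e\le4\bar w\,e.$$
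Hence $w\in\mathcal K$, which shows that $u\otimes\rho-R\in\mathrm{Pos}$. Theorem 3 now gives $\alpha(\mathcal K)\ge2^{3\ell/2}/104$.

For $m\ge2^{20}$, take the largest $\ell$ with $2^{18}4^\ell\le m$. Then $2^{3\ell/2}\ge2^{-15}m^{3/4}$, so $\alpha(\mathcal K)\ge2^{-22}m^{3/4}$. By Corollary 4, a product with an orthant brings the dimension to exactly $m$ without changing the gap. For $m<2^{20}$ the claimed bound is below $1$, and the orthant suffices. ∎

**Remark 2.** The totally balanced maps of Theorem 3 have exponentially many players. If only balancedness is required, $O(m^{9/2})$ players give half of the lower bound.

Write $R=\sum_{k=1}^Mx_k\otimes y_k$, where $x_k=h_k/16\preceq u/2$ and $y_k$ is twice the $k$th coordinate. The $2M$ defining inequalities of $\mathcal K$ give generators $\eta_j$ of $\mathcal K^*$ with $\langle\eta_j,u\rangle=1$. Take $F=2M^2$ players of each type $j$, so that $|N|=4M^3$. Choose integers $n_{kj}$ with $0<n_{kj}-F\langle\eta_j,x_k\rangle\le M$ and with $n_{11},\dots,n_{M1}$ distinct. Let $b(S)=x_k$ if $S$ has exactly $n_{kj}$ players of each type $j$. Let $b(N)=u$, and let $b(S)=0$ otherwise.

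At the price $\eta_j$, equal division among the players of type $j$ is a core allocation, so $b$ is balanced. Repeat Step 4 of the proof of Theorem 3, averaging over the coalitions of each profile and replacing $2\delta$ by $M/F$. This gives $\operatorname{tr}R\le2\alpha(b)$.

## 6. Conclusion

When resources are compared coordinatewise, a nonempty core for every technology guarantees fixed shares that stabilize all technologies at once. This implication fails for every nonsimplicial proper cone, even when all induced games are totally balanced. In profit games, the loss stays bounded for products of second-order and three-dimensional cones. It is linear in the matrix order for semidefinite resources, and its worst order in dimension $m$ is $m^{3/4}$. These factors give the limit to which dual pricing of fixed shares extends to nonadditive resources.

**Future research.** We have not determined the exact gap of the exponential cone, or its order for the copositive and sum of squares cones. We have also not optimized the constant in Theorem 7 or the number of players. In particular, we do not know whether polynomially many players suffice under total balancedness.
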